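\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\def\T{\mathsf T}\def\HH{\mathsf H}\def\ol{\overline}\def\eps{\varepsilon}
\def\nr{\mathrm r}

\title{How far the decoupled doubling algorithm can be truncated:\\
sharp rank bounds for definite Bethe-Salpeter problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decoupled structure-preserving doubling algorithm (dSDA) represents its $k$-th iterate by $2^kp$ columns, where $p$ is the rank of one coefficient. We determine how many columns are needed, in the worst case, for the definite Bethe-Salpeter eigenvalue problem, with the shift sign that selects the positive eigenvalues. For the limit of the iteration, under a bound on the condition number, we find the exact maximum of every singular value and construct real problems that attain it. For the iterates and a fixed $\eps\le1/2$, the largest number of singular values above $\eps$, over all orders, condition numbers and shifts of that sign, is $p\,[c(\eps)k+O(\ln k)]$. Here $c(\eps)=2\pi^{-2}\mu(\eps)\ln2$, and $\mu$ is the Gr\"otzsch ring function. The same law holds, with a relative tolerance, for discrete- and continuous-time Riccati equations with a stable symmetric state matrix and an arbitrary input matrix.
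\end{abstract}

\section{Introduction}

The structure-preserving doubling algorithm (SDA) goes back to Anderson~\cite{anderson}. It is a standard solver for discrete- and continuous-time algebraic Riccati equations (DAREs and CAREs), and Guo, Chu and Lin~\cite{gcl} carried it over to the Bethe-Salpeter eigenvalue problem (BSEP). For low-rank coefficients, Guo, Chu, Liang and Lin~\cite{dsda} found a decoupled form, the dSDA. It expresses the $k$-th iterate through a block Krylov matrix $\widehat V_k$ with $2^k$ blocks and a kernel of the same width.

This width makes truncation necessary. A truncated method for CAREs is analyzed in~\cite{dsdat}, where the ranks are chosen during the computation. For the BSEP, it is suggested in~\cite{dsda} that the low rank of the coupling block, reported in~\cite{bkk}, opens a way to large-scale problems. How far this can go depends on the numerical ranks of the iterates and of their limit.

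Upper bounds are known for related problems. Penzl~\cite{penzl} proved eigenvalue decay for symmetric Lyapunov equations, and Beckermann and Townsend~\cite{bt} bounded the singular values of solutions to Sylvester equations by Zolotarev numbers. There are decay bounds for solutions of CAREs~\cite{bb} and their off-diagonal blocks~\cite{ms}, for off-diagonal blocks in cyclic reduction~\cite{bmr}, and for fermionic impurity problems~\cite{bg}. Closest to our question, \cite{bt} shows that a Krylov matrix with Hermitian argument and $2^k$ columns has numerical rank $O(k\ln(1/\eps))$. This applies to $\widehat V_k$. However, passing from $\widehat V_k$ to the iterate brings in the kernel, whose size depends on the data.

In this paper we prove matching upper and lower bounds for the nonlinear problems. Let $\mu$ be the Gr\"otzsch ring function, recalled in Section~\ref{sec:zol}, and put
\[
c(\eps):=\frac{2\ln2}{\pi^2}\,\mu(\eps)\approx0.14\ln\frac4\eps .
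\]
There are three results, which to our knowledge are new.
\begin{enumerate}
\item For definite BSEPs with coupling rank at most $p$ and condition number at most $\kappa$, we find the exact maximum of each singular value of the limit (Theorem~\ref{thm:limit}). The bound for the first singular value follows from Slapni\v car and Veseli\'c~\cite{sv}. To reach the others, we exchange the roles of the coefficients and the solution, so that the Riccati equation becomes a linear equation for the coefficients.
\item For fixed $\eps\le1/2$, the $k$-th iterate for a definite BSEP has at most $p\,[c(\eps)k+O(\ln k)]$ singular values above $\eps$, however close the problem is to losing definiteness. The constant $c(\eps)$ cannot be lowered (Theorem~\ref{thm:iter}). The shift is arbitrary, apart from its sign.
\item The same law, with a relative tolerance, holds for DAREs and CAREs with a stable symmetric state matrix, uniformly in the rank and norm of the input matrix (Theorem~\ref{thm:are}).
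\end{enumerate}
For these problems, therefore, the factor $2^k$ in the rank can be reduced to about $c(\eps)k$ and no further. The results concern the exact iterates. They do not bound operation counts or the propagation of truncation errors.

\subparagraph{Notations}
We write $M^\T$, $M^\HH$ and $\ol M$ for the transpose, conjugate transpose and conjugate, and $\|M\|$ for the 2-norm. The singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are continued by zeros, and $\nr_\eps(M)$ counts those greater than $\eps$. Matrix inequalities refer to the semi-definite order. For $s>0$ we put $\psi_s(x):=(x-s)/(x+s)$.

\subparagraph{Organization}
Section~\ref{sec:sda} derives a closed form of the iterates for definite BSEPs and collects the tools. Section~\ref{sec:rank} proves the three theorems. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\section{Doubling algorithm for definite BSEPs}\label{sec:sda}

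Let $A=A^\HH$ and $B=B^\T$ belong to $\mathbb C^{n\times n}$, and set
\[
\mathcal H:=\begin{bmatrix}A&B\\-\ol B&-\ol A\end{bmatrix},\qquad
\Omega:=\begin{bmatrix}A&B\\\ol B&\ol A\end{bmatrix}.
\]
The BSEP $\mathcal Hx=\lambda x$ is \emph{definite} if $\Omega>0$. For $p\ge1$ and $1<\kappa\le\infty$, let $\mathcal D(p,\kappa)$ be the class of definite BSEPs, of any order, with $\rank B\le p$ and $\|\Omega\|\|\Omega^{-1}\|\le\kappa$. By the Takagi factorization, $B=L_BL_B^\T$ with $L_B\in\mathbb C^{n\times p}$.

A definite $\mathcal H$ has $n$ positive and $n$ negative eigenvalues. The eigenvectors $[X_1^\T,X_2^\T]^\T$ for the positive ones can be chosen with $X_1^\HH X_1-X_2^\HH X_2=I$ and $X_1^\T X_2=X_2^\T X_1$; see~\cite{shao}. Hence $F:=-X_2X_1^{-1}$ satisfies $F=F^\T$, $\|F\|<1$ and
\begin{equation}\label{eq:ric}
\ol AF+FA=\ol B+FBF .
\end{equation}
Equation \eqref{eq:ric} says that $\mathcal H\left[\begin{smallmatrix}I\\-F\end{smallmatrix}\right]=\left[\begin{smallmatrix}I\\-F\end{smallmatrix}\right]\Lambda$ with $\Lambda:=A-BF$. With $D:=(I-\ol FF)^{1/2}$ it gives
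\[
D^2\Lambda=\begin{bmatrix}I\\-F\end{bmatrix}^\HH\Omega\begin{bmatrix}I\\-F\end{bmatrix}>0 .
\]
This holds for every symmetric solution of \eqref{eq:ric} with norm below one, and it forces $\Lambda$ to have positive eigenvalues. So $F$ is the only such solution.

It also follows that $W:=D\Lambda D^{-1}$ is Hermitian and positive definite. Its eigenvalues lie in $[\lambda_{\min}(\Omega),\lambda_{\max}(\Omega)]$, since $\mathcal H$ and $\Omega$ have the same singular values. From \eqref{eq:ric} we get $\ol\Lambda F+F\Lambda=\ol BD^2$. As $\ol DF=FD$, this yields
\begin{equation}\label{eq:lyap}
\ol WF+FW=\ol D\,\ol BD,
\end{equation}
a matrix of rank at most $p$.

The SDA of~\cite{gcl,dsda} is
\begin{equation}\label{eq:sda}
E_{k+1}=E_k(I-\ol F_kF_k)^{-1}E_k,\qquad
F_{k+1}=F_k+\ol E_kF_k(I-\ol F_kF_k)^{-1}E_k .
\end{equation}
We take its parameter to be $\alpha=-\gamma$ with $\gamma>0$, which is the same as applying it to $-\mathcal H$ with $\alpha=\gamma$. Remark~\ref{rk:sign} explains this choice. By block inversion, the starting values are then given by
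\begin{equation}\label{eq:start}
\begin{bmatrix}E_0&\ol F_0\\F_0&\ol E_0\end{bmatrix}=(\Omega-\gamma I)(\Omega+\gamma I)^{-1}.
\end{equation}
The dSDA computes the same iterates as $F_k=2\gamma\widehat V_k(I-Y_k^\T Y_k)^{-1}\widehat V_k^\T$, with $\widehat V_k\in\mathbb C^{n\times2^kp}$.

\subsection{A closed form for the iterates}

Let $\mathbb B_n:=\{P\in\mathbb C^{n\times n}:\|P\|<1\}$. We use the following classical facts~\cite{harris}. For $P\in\mathbb B_n$, the map
\[
\Phi_P(Q):=(I-PP^\HH)^{-1/2}(P-Q)(I-P^\HH Q)^{-1}(I-P^\HH P)^{1/2}
\]
sends $\mathbb B_n$ biholomorphically onto itself, and $\Phi_P(0)=P$. The function $\dist(P,Q):=\artanh\|\Phi_P(Q)\|$ is the Carath\'eodory metric, so no holomorphic map $\mathbb B_n\to\mathbb B_{n'}$ increases it. For $n=1$ it is the Poincar\'e metric, with line element $|dz|/(1-|z|^2)$. Invariant metrics of this kind were used for Riccati iterations by Bougerol~\cite{bougerol}.

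\begin{lemma}\label{lm:dist}
Let $P,Q\in\mathbb B_n$. Then $\|P-Q\|\le\dist(P,Q)$. If $\dist(P,Q)\le\artanh\eps$, then $\nr_\eps(Q)\le\rank P$.
\end{lemma}
\begin{proof}
The first claim is clear for $n=1$, and the maps $M\mapsto y^\HH Mx$ with unit vectors $x,y$ extend it to all $n$. For the second, let $\Pi$ be the orthogonal projector onto $\ker P$. The map $M\mapsto M\Pi$ gives $\artanh\|Q\Pi\|=\dist(P\Pi,Q\Pi)\le\artanh\eps$. Moreover, $\rank(Q-Q\Pi)\le\rank P$.
\end{proof}

\begin{lemma}\label{lm:closed}
For a definite BSEP and $\gamma>0$, the iteration \eqref{eq:sda} does not break down, and
\[
F_k=\Phi_F(Q_k),\qquad Q_k:=\chi(\ol W)F\chi(W),\qquad\chi:=\psi_\gamma^{2^k}.
\]
In particular, $\|F-F_k\|\le\artanh\|Q_k\|\to0$.
\end{lemma}
\begin{proof}
Put $S_k:=\psi_\gamma(\Lambda)^{2^k}$. As long as the iterates exist, they satisfy the usual doubling identities~\cite{gcl}
\begin{equation}\label{eq:dbl}
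E_k=(I-\ol F_kF)S_k,\qquad F-F_k=\ol E_kFS_k .
\end{equation}
For $k=0$ these hold because $\Omega\left[\begin{smallmatrix}I\\-F\end{smallmatrix}\right]=\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]\Lambda$, so that the matrix \eqref{eq:start} maps $\left[\begin{smallmatrix}I\\FS_0\end{smallmatrix}\right]$ to $\left[\begin{smallmatrix}S_0\\F\end{smallmatrix}\right]$. If they hold for $k$, then
\[
S_k=(I-\ol F_kF_k)^{-1}(E_k+\ol F_k\ol E_kFS_k^2).
\]
Substituting this for the single factor $S_k$ in $E_kS_k=(I-\ol F_kF)S_k^2$ and in $F-F_k=\ol E_k(F_kS_k+\ol E_kFS_k^2)$ gives \eqref{eq:dbl} for $k+1$.

Now \eqref{eq:dbl} implies $F-F_k=(I-F_k\ol F)\ol S_kFS_k$, and $\ol S_kFS_k=\ol D^{-1}Q_kD$. Rearranging,
\[
F_kD^{-1}(I-\ol FQ_k)=\ol D^{-1}(F-Q_k).
\]
Since $\|Q_k\|<1$, this means $F_k=\Phi_F(Q_k)$. Thus $\|F_k\|<1$, and the next step exists. The error bound follows from Lemma~\ref{lm:dist} and $F=\Phi_F(0)$.
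\end{proof}

The next lemma is the argument of \cite[Theorem~2.1]{bt}, with several functions in place of one.

\begin{lemma}\label{lm:rank}
Consider a problem in $\mathcal D(p,\infty)$. Let $a_i=q_i/q$ be finitely many rational functions, where $q_i$ and $q$ are real polynomials of degree at most $d$ and $q$ has no positive zero. If $\sum_ia_i(x)a_i(-x)\equiv1$, then $F-\sum_ia_i(\ol W)Fa_i(W)$ has rank at most $dp$.
\end{lemma}
\begin{proof}
The polynomial $q(x)q(y)-\sum_iq_i(x)q_i(y)$ vanishes for $y=-x$. It therefore equals $(x+y)\sum_{t<d}x^th_t(y)$ for some polynomials $h_t$. So the matrix in question is $q(\ol W)^{-1}\sum_{t<d}\ol W^t(\ol WF+FW)h_t(W)q(W)^{-1}$, and \eqref{eq:lyap} applies.
\end{proof}

\subsection{Zolotarev functions}\label{sec:zol}

For $0<\lambda<1$ let $\lambda':=\sqrt{1-\lambda^2}$, and let $K(\lambda)$ be the complete elliptic integral of the first kind with modulus $\lambda$. The function $\mu(\lambda):=\frac\pi2K(\lambda')/K(\lambda)$ decreases continuously from $\infty$ to $0$. It satisfies
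\begin{equation}\label{eq:mu}
\ln\frac1\lambda<\mu(\lambda)<\ln\frac4\lambda,\qquad
|\mu(s)-\mu(t)|\le2\Bigl|\ln\frac st\Bigr|\quad\bigl(0<s,t\le\tfrac58\bigr).
\end{equation}
The first estimate is in~\cite{avv}. The second follows from the formula $\mu'(\lambda)=-\pi^2/(4\lambda\lambda'^2K(\lambda)^2)$ given there and $K\ge\pi/2$.

For $j\ge1$, and with $\dn$ the Jacobi function of modulus $\lambda'$, put
\[
\xi_i:=\dn\frac{(2i-1)K(\lambda')}{2j},\qquad t_i:=\dn\frac{iK(\lambda')}j,\qquad
\phi_{j,\lambda}:=\prod_{i=1}^j\psi_{\xi_i}.
\]
Then $1=t_0>\xi_1>t_1>\dots>\xi_j>t_j=\lambda$ and $\xi_1\xi_j=\lambda$. Zolotarev's theorem~\cite{akhiezer,wachspress} states that
\begin{equation}\label{eq:zol}
\max_{[\lambda,1]}\phi_{j,\lambda}^2=Z_j(\lambda),\qquad
\phi_{j,\lambda}(t_i)=(-1)^i\sqrt{Z_j(\lambda)},
\end{equation}
where, by \cite[(3.5)]{bt}, the Zolotarev number $Z_j(\lambda)$ is determined by
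\begin{equation}\label{eq:muZ}
\mu(\lambda)\,\mu(Z_j(\lambda))=\pi^2j .
\end{equation}
In particular, $Z_j(Z_j(\lambda))=\lambda$. We set $Z_0:=1$. Note that $\phi_{j,\lambda}(x)\phi_{j,\lambda}(-x)=1$, and that $|\phi_{j,\lambda}|\le1$ in the right half-plane.

\section{Rank bounds for the dSDA}\label{sec:rank}

\subsection{The limit for BSEPs}

Fix $1<\kappa<\infty$ and $j\ge1$, and take $\lambda:=Z_j(1/\kappa)$ in Section~\ref{sec:zol}, so that $Z_j(\lambda)=1/\kappa$. Define
\begin{equation}\label{eq:zeta}
\zeta_j(\kappa):=\xi_j=\dn\Bigl(\bigl(1-\tfrac1{2j}\bigr)K(\lambda'),\,\lambda'\Bigr).
\end{equation}
We rescale the Zolotarev function so that its largest zero is $1$:
\[
b(x):=\phi_{j,\lambda}(\xi_1x)=\prod_{i=1}^j\psi_{s_i}(x),\qquad s_i:=\xi_i/\xi_1,\quad s_1=1 .
\]
By \eqref{eq:zol} and $\lambda/\xi_1=\xi_j$,
\begin{equation}\label{eq:b}
b(x)^2\le1/\kappa\qquad\text{for }\zeta_j(\kappa)\le x\le1 .
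\end{equation}

\subsubsection{Exchanging the coefficients and the solution}

Take a problem in $\mathcal D(p,\kappa)$ whose condition number is strictly below $\kappa$. For unitary $U$, the substitution
\[
(A,B,F)\mapsto(U^\HH AU,\ U^\HH B\ol U,\ U^\T FU)
\]
preserves \eqref{eq:ric}, the rank of $B$ and the spectrum of $\Omega$. By the Takagi factorization, we may thus assume that $F=\Sigma:=\diag(\sigma_i(F))$.

Let $M_\pm:=\operatorname{Re}(A\pm B)$, with real parts taken entrywise. These matrices are real symmetric. Testing $\Omega$ on the vectors $[x^\T,\pm x^\T]^\T$ with real $x$ shows that
\begin{equation}\label{eq:Mpm}
\lambda_{\min}(\Omega)I\le M_\pm\le\lambda_{\max}(\Omega)I .
\end{equation}
The real part of \eqref{eq:ric} is equivalent to $(I+\Sigma)M_-(I+\Sigma)=(I-\Sigma)M_+(I-\Sigma)$, that is, to
\begin{equation}\label{eq:swap}
M_-=\psi_1(\Sigma)M_+\psi_1(\Sigma).
\end{equation}
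We read \eqref{eq:swap} as a Stein equation for $M_+$, with a coefficient built from $\Sigma$. Its right-hand side $M_+-M_-=2\operatorname{Re}B$ has at most $p$ positive eigenvalues, because
\[
\operatorname{Re}B=(\operatorname{Re}L_B)(\operatorname{Re}L_B)^\T-(\operatorname{Im}L_B)(\operatorname{Im}L_B)^\T .
\]

For $s>0$, the matrices
\[
\Delta_s:=M_+-\psi_s(\Sigma)M_+\psi_s(\Sigma)=2s(\Sigma+sI)^{-1}(\Sigma M_++M_+\Sigma)(\Sigma+sI)^{-1}
\]
are all congruent to $\Delta_1=M_+-M_-$. Hence each has at most $p$ positive eigenvalues. With $b_i:=\psi_{s_1}\cdots\psi_{s_i}$, telescoping gives
\begin{equation}\label{eq:tel}
M_--b(\Sigma)M_+b(\Sigma)=\sum_{i=2}^jb_{i-1}(\Sigma)\Delta_{s_i}b_{i-1}(\Sigma).
\end{equation}
So the left-hand side has at most $(j-1)p$ positive eigenvalues.

Suppose that $\sigma_{(j-1)p+1}(F)\ge\zeta_j(\kappa)$. On real unit vectors supported in the first $(j-1)p+1$ coordinates, \eqref{eq:b} and \eqref{eq:Mpm} bound the quadratic form of \eqref{eq:tel} below by $\lambda_{\min}(\Omega)-\lambda_{\max}(\Omega)/\kappa>0$. This is a contradiction. A condition number equal to $\kappa$ is covered by the continuity of $\zeta_j$. We have proved the following.

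\begin{lemma}\label{lm:upper}
Every problem in $\mathcal D(p,\kappa)$ satisfies $\sigma_{(j-1)p+1}(F)\le\zeta_j(\kappa)$.
\end{lemma}

\subsubsection{Extremal problems}\label{sec:extremal}

We now prescribe $F$ and solve \eqref{eq:swap} for the coefficients. Given $1>x_1>\dots>x_j>0$, put
\[
\omega(z):=\prod_{i=1}^j(z+x_i),\quad w_i:=\frac{\omega(x_i)}{|\omega'(-x_i)|},\quad
\theta_i:=\frac{1-x_i}{1+x_i},\quad g_i:=\sqrt{\frac{w_i}{\theta_i}},
\]
and define the positive definite scaled Cauchy matrices
\[
M_+:=\Bigl[\frac{g_ig_h}{x_i+x_h}\Bigr]_{i,h=1}^j,\qquad
M_-:=\Bigl[\frac{\theta_ig_i\,\theta_hg_h}{x_i+x_h}\Bigr]_{i,h=1}^j .
\]
Let $A:=(M_++M_-)/2$ and $B:=(M_+-M_-)/2$. Then $B=L_BL_B^\T$, where $L_B$ is the column with entries $g_i/(1+x_i)$. In particular, $M_-\le M_+$. The matrix $\Omega$ is orthogonally similar to $\diag(M_+,M_-)$, so the problem is definite. Equation \eqref{eq:swap} holds with $\Sigma=\diag(x_i)$, and uniqueness gives $F=\diag(x_i)$.

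The inverse of the Cauchy matrix $[1/(x_i+x_h)]$ is $[(-1)^{i+h}w_iw_h/(x_i+x_h)]$; see~\cite{schechter}. Hence $M_-^{-1}=JM_+J$ with $J:=\diag((-1)^i)$, and
\begin{equation}\label{eq:cond}
\lambda_{\max}(\Omega)=\|M_+\|,\qquad\lambda_{\min}(\Omega)=1/\|M_+\| .
\end{equation}
Balancing a positive matrix against its checkerboard inverse by a Perron vector is an idea of Bauer~\cite{bauer}. For suitable nodes, we can write this vector down.

Choose $x_i:=t_i/\xi_1$ for $i=1,\dots,j$. Then $x_1<1$, $x_j=\zeta_j(\kappa)$ and $b(x_h)=(-1)^h\kappa^{-1/2}$. With $q(z):=\prod_{i=2}^j(z+s_i)$ we also have $b(x_h)=(-1)^j\theta_hq(-x_h)/q(x_h)$. Therefore
\[
q(-x_h)=(-1)^{j-h}\kappa^{-1/2}q(x_h)/\theta_h .
\]
The sign of $\omega'(-x_h)$ is $(-1)^{j-h}$ as well. So $f:=q/\omega$ has the partial fractions
\[
f(z)=\sum_{h=1}^j\frac{q(-x_h)}{\omega'(-x_h)(z+x_h)}=\kappa^{-1/2}\sum_{h=1}^j\frac{g_h^2f(x_h)}{z+x_h}.
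\]
Setting $z=x_i$ shows that $[g_if(x_i)]_i$ is an eigenvector of $M_+$ for the eigenvalue $\sqrt\kappa$. This vector and $M_+$ have positive entries, so $\|M_+\|=\sqrt\kappa$ by the Perron-Frobenius theorem. By \eqref{eq:cond}, the spectrum of $\Omega$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$.

Let $\mathcal E(p,j,\kappa)$ be the direct sum of $p$ copies of this problem. It is a real member of $\mathcal D(p,\kappa)$ of order $jp$, with $B\ge0$ and $F>0$. The $p$ smallest singular values of its $F$ equal $\zeta_j(\kappa)$.

\subsubsection{The exact bound}

\begin{theorem}[Singular values of the limit]\label{thm:limit}
Let $1<\kappa<\infty$, $i\ge1$ and $j:=\lceil i/p\rceil$. Then
\[
\max_{\mathcal D(p,\kappa)}\sigma_i(F)=\zeta_j(\kappa),
\]
with $\zeta_j$ as in \eqref{eq:zeta}, and the maximum is attained by $\mathcal E(p,j,\kappa)$. Moreover,
\begin{equation}\label{eq:sandwich}
Z_j(1/\kappa)<\zeta_j(\kappa)<Z_{j-1}(1/\kappa).
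\end{equation}
For $0<\eps<1$, the maximum of $\nr_\eps(F)$ over $\mathcal D(p,\kappa)$ is either $p\lfloor\nu\rfloor$ or $p\lceil\nu\rceil$, where $\nu:=\mu(1/\kappa)\mu(\eps)/\pi^2$.
\end{theorem}
\begin{proof}
The first claim combines Lemma~\ref{lm:upper} with Section~\ref{sec:extremal}. The left inequality in \eqref{eq:sandwich} is $\lambda<\xi_j$. For the right one, apply Lemma~\ref{lm:rank} to $\mathcal E(p,j,\kappa)$ with the single function $\phi_{j-1,1/\kappa}(x/\sqrt\kappa)$, read as $1$ when $j=1$. This gives $\sigma_{(j-1)p+1}(F)\le Z_{j-1}(1/\kappa)\|F\|$, and $\|F\|<1$.

By \eqref{eq:sandwich} the $\zeta_j$ decrease, so the maximum of $\nr_\eps(F)$ is $p$ times the number of $j$ with $\zeta_j(\kappa)>\eps$. By \eqref{eq:sandwich} and \eqref{eq:muZ}, this inequality holds for $j\le\nu$ and fails for $j\ge\nu+1$.
\end{proof}

\begin{remark}
The first part of Section~\ref{sec:extremal} allows any distinct $x_i\in(0,1)$. Without a bound on $\kappa$, a coupling block of rank one therefore implies no decay at all in the singular values of $F$.
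\end{remark}

\begin{remark}\label{rk:sign}
If $\Omega>0$ and $\alpha>0$, the SDA aims at the invariant subspace for the negative eigenvalues, which is spanned by $\left[\begin{smallmatrix}-\ol F\\I\end{smallmatrix}\right]$. Its target is then $\ol F^{-1}$, when this exists. All singular values of the target exceed one. By Theorem~\ref{thm:limit}, its norm is at least $1/\zeta_{\lceil n/p\rceil}(\kappa)$, which grows exponentially in $n/p$ for fixed $\kappa$. So the sign of the shift is essential for low-rank computation.
\end{remark}

\subsection{The iterates for BSEPs}

By Lemma~\ref{lm:closed}, $F_k$ is generated by a rational function $\chi$ of degree $2^k$. We shall replace $\chi$ by functions of low degree. Errors are measured in the metric $\dist$, so that no factor $(1-\|F\|)^{-1}$ arises. The next lemma handles the two ends of the positive axis, where $\chi$ is close to one.

\begin{lemma}\label{lm:filter}
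Let $k\ge1$ and $\chi:=\psi_1^{2^k}$, and let $m\ge2$ be even. There are real rational functions $a_0,\eta_1,\eta_2$ with the following properties.
\begin{enumerate}
\item[(a)] They have a common denominator without positive zeros. It and the numerators have degree at most $20m$, and
\[
a_0(x)a_0(-x)+\eta_1(x)\eta_1(-x)+\eta_2(x)\eta_2(-x)\equiv1 .
\]
\item[(b)] For $x>0$, we have $|a_0(x)|<1$ and $\dist(\chi(x),a_0(x))\le2e^{-m}$.
\item[(c)] For $x>0$, we have $\eta_1^2+\eta_2^2\le1-a_0^2$. If also $\min\{x,1/x\}<m/2^{k+1}$, then $\eta_1^2+\eta_2^2\le4e^{-m}(1-a_0^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $M:=2^{k-1}$, $u:=2x/(1+x^2)$, $y:=Mu$ and $v:=y/m$. For $x>0$,
\[
0\le\chi=\Bigl(\frac{1-u}{1+u}\Bigr)^M\le e^{-2y}.
\]
Let $P(u):=\sum_{i<8m}\binom Miu^i$, and define
\[
\beta:=\frac{P(-u)}{P(u)},\quad g:=\frac1{1+v^{2m}},\quad
a_0:=g\beta,\quad\eta_1:=\sqrt2\,v^mg,\quad\eta_2:=v^{2m}g .
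\]

(a) The functions $g,\eta_1,\eta_2$ are even in $x$ and satisfy $g^2+\eta_1^2+\eta_2^2=1$. Also $\beta(x)\beta(-x)=1$. This proves the identity. Over the denominator $(1+v^{2m})P(u)$, all degrees in $u$ are at most $10m$. Multiplying through by $(1+x^2)^{10m}$ gives the degrees in $x$.

(b) Let $P_e,P_o$ be the even and odd parts of $P$, and let $R_e,R_o$ be those of $(1+u)^M$. All four are positive for $x>0$. Hence $|\beta|<1$ and
\[
\artanh\beta=\tfrac12\ln(P_e/P_o),\qquad\artanh\chi=\tfrac12\ln(R_e/R_o).
\]
Suppose first that $v\le2$. The terms omitted from $P$ sum to at most
\[
\sum_{i\ge8m}\frac{y^i}{i!}\le\frac y{2m}\sum_{i\ge8m}\frac{(2m)^i}{i!}
\le\frac y{2m}\Bigl(\frac e4\Bigr)^{8m}\le\min\{1,y\}\,e^{-3m}.
\]
Since $R_e\ge1$ and $R_o\ge y$, it follows that
\begin{equation}\label{eq:parts}
P_e/R_e,\ P_o/R_o\in[1-e^{-3m},1].
\end{equation}
Therefore $\dist(g\chi,g\beta)\le\dist(\chi,\beta)\le e^{-3m}$. Furthermore,
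\[
\dist(\chi,g\chi)\le\frac{(1-g)\chi}{1-\chi^2}\le\frac{\min\{1,v^{2m}\}}{2\sinh(2mv)}.
\]
For $v\le\frac12$ this is at most $v^{2m-1}/(4m)\le4^{-m}$. For $v\ge\frac12$ it is at most $1/(2\sinh m)\le1.02e^{-m}$. The triangle inequality now gives (b) for $v\le2$.

If $v>2$, then $\chi\le e^{-4m}$ and $|a_0|\le4^{-m}$. Thus $\dist(\chi,a_0)\le2(e^{-4m}+4^{-m})\le2e^{-m}$.

(c) We have $\eta_1^2+\eta_2^2=1-g^2\le1-a_0^2$. If $\min\{x,1/x\}<m/2^{k+1}$, then $u<m/2^k$ and $v<\frac12$. By \eqref{eq:parts},
\[
1-a_0^2\ge1-\beta^2=\frac{4P_eP_o}{(P_e+P_o)^2}\ge\frac{1-\chi^2}2\ge\frac{1-e^{-4mv}}2\ge\frac v2 .
\]
Since $1-g^2\le2v^{2m}$, the quotient $(1-g^2)/(1-a_0^2)$ is at most $4v^{2m-1}\le8\cdot4^{-m}\le4e^{-m}$.
\end{proof}

\begin{theorem}[Numerical rank of the iterates for BSEPs]\label{thm:iter}
Let $k\ge1$, $0<\eps\le1/2$ and $1<\kappa\le\infty$. Put
\[
L:=\ln(8k/\eps),\qquad\kappa_k:=\min\bigl\{\kappa,\ \max\{1,4^k/L^2\}\bigr\}.
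\]
Let $R$ be the maximum of $\nr_\eps(F_k)$ over $\mathcal D(p,\kappa)$ and all $\gamma>0$. Then
\[
\frac{\mu(\eps)}{\pi^2}\ln\kappa_k-2\ \le\ \frac Rp\ \le\ \frac{\mu(\eps)}{\pi^2}\ln\kappa_k+21L+42 .
\]
In particular, for $\kappa=\infty$ and fixed $\eps$, we have $R=p\,[c(\eps)k+O(\ln k)]$ as $k\to\infty$.
\end{theorem}
\begin{proof}
Put $\eps_\pm:=\eps(1\pm\frac1{4k})$. By \eqref{eq:mu} and the definitions,
\begin{equation}\label{eq:est}
|\mu(\eps_\pm)-\mu(\eps)|\le1/k,\qquad\mu(\eps)\le L,\qquad\ln\kappa_k\le k\ln4 .
\end{equation}

\emph{Upper bound.} Scaling $\Omega$ and $\gamma$ together, we may assume that $\gamma=1$. Use Lemma~\ref{lm:filter} with the least even $m\ge L$. Then $2e^{-m}\le\eps-\eps_-$ and $4e^{-m}\le\eps_-$.

The eigenvalues $x$ of $W$ with $\min\{x,1/x\}\ge m/2^{k+1}$ lie in an interval whose endpoints have ratio $4\kappa_k$. Let $\phi$ be the Zolotarev function, rescaled to this interval, of degree
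\[
d:=\Bigl\lceil\pi^{-2}\mu\bigl(\tfrac1{4\kappa_k}\bigr)\mu(\eps_-)\Bigr\rceil .
\]
By \eqref{eq:zol} and \eqref{eq:muZ}, $\phi^2\le\eps_-$ on the interval. Elsewhere on the positive axis, $\phi^2\le1$. Put $a_1:=\eta_1\phi$ and $a_2:=\eta_2\phi$. The two parts of Lemma~\ref{lm:filter}(c) give
\begin{equation}\label{eq:row}
a_0^2+(a_1^2+a_2^2)/\eps_-\le1\qquad\text{on the spectrum of }W .
\end{equation}

For complex $|t|<1$, define
\[
Q(t):=a_0(\ol W)Fa_0(W)+\frac t{\eps_-}\sum_{i=1}^2a_i(\ol W)Fa_i(W).
\]
This is $\diag(F,tF,tF)$ multiplied by a block row on the left and a block column on the right. Both have norm at most one, by \eqref{eq:row}. Thus $Q$ maps the unit disc holomorphically into $\mathbb B_n$, and
\[
\dist(Q(0),Q(\eps_-))\le\artanh\eps_- .
\]

Next we compare $Q(0)$ with $Q_k$. Let $\rho:=\tanh(2e^{-m})$, and let $\Pi_x$ be the spectral projector of $W$ for the eigenvalue $x$. By Lemma~\ref{lm:filter}(b), there is a holomorphic self-map $f_x$ of the unit disc with $f_x(0)=\chi(x)$ and $f_x(\rho)=a_0(x)$. The map
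\[
t\mapsto\Bigl(\sum_xf_x(t)\ol\Pi_x\Bigr)F\Bigl(\sum_xf_x(t)\Pi_x\Bigr)
\]
takes values in $\mathbb B_n$, sends $0$ to $Q_k$ and sends $\rho$ to $Q(0)$. Hence $\dist(Q_k,Q(0))\le2e^{-m}$.

With $\widetilde F:=\Phi_F(Q(\eps_-))$, Lemma~\ref{lm:closed} now yields
\[
\dist(F_k,\widetilde F)\le\dist(Q_k,Q(\eps_-))\le2e^{-m}+\artanh\eps_-\le\artanh\eps .
\]
The functions $a_0,a_1,a_2$ satisfy the assumptions of Lemma~\ref{lm:rank} with degree $20m+d$. So $\rank\widetilde F=\rank(F-Q(\eps_-))\le(20m+d)p$, and Lemma~\ref{lm:dist} gives $\nr_\eps(F_k)\le(20m+d)p$. Finally, $m\le L+2$, while \eqref{eq:mu} and \eqref{eq:est} give
\[
d\le\frac{(\ln\kappa_k+\ln16)(\mu(\eps)+1/k)}{\pi^2}+1\le\frac{\mu(\eps)}{\pi^2}\ln\kappa_k+L+2 .
\]

\emph{Lower bound.} We may assume that $\kappa_k>1$, so that $\kappa_k\le4^k/L^2$. By \eqref{eq:mu} and \eqref{eq:est},
\[
j:=\bigl\lfloor\pi^{-2}\mu(1/\kappa_k)\mu(\eps_+)\bigr\rfloor\ge\frac{\mu(\eps)}{\pi^2}\ln\kappa_k-2,
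\]
and we may assume that $j\ge1$. Take the problem $\mathcal E(p,j,\kappa_k)$ and $\gamma=1$. By \eqref{eq:sandwich} and \eqref{eq:muZ}, all $jp$ singular values of $F$ exceed $\eps_+$.

The spectrum of $W$ lies in $[\kappa_k^{-1/2},\kappa_k^{1/2}]$, where $|\psi_1|\le\exp(-2/\sqrt{\kappa_k})$. Hence $\|Q_k\|\le e^{-4L}$, and Lemma~\ref{lm:closed} gives $\|F-F_k\|\le2e^{-4L}\le\eps_+-\eps$. Therefore $\nr_\eps(F_k)=jp$.
\end{proof}

\begin{remark}
Up to the stated error, the worst-case rank grows by $c(\eps)p$ per doubling step until $4^k/L^2$ reaches $\kappa$. It then stays at the level given by Theorem~\ref{thm:limit}. We have not optimized the term $21L+42$, and for small $k$ the trivial bound $2^kp$ is better.
\end{remark}

\subsection{The iterates for DAREs and CAREs}

In this subsection $A$, $B$ and $C$ are the real state, input and output matrices of a control system, and $C\neq0$ has $l$ rows. The equations are
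\[
X=A^\T X(I+BB^\T X)^{-1}A+C^\T C,\qquad A^\T X+XA-XBB^\T X+C^\T C=0 .
\]
We assume that $A=A^\T$, with $\|A\|\le1$ for the DARE and $A\le0$ for the CARE. For the DARE, put
\[
\widetilde A:=A,\quad U_0:=B,\quad V_0:=C^\T,\quad h_0:=0,\quad\tau:=1 .
\]
For the CARE with shift $\gamma>0$ and $A_\gamma:=A-\gamma I$, put
\[
\widetilde A:=I+2\gamma A_\gamma^{-1},\quad U_0:=A_\gamma^{-1}B,\quad V_0:=A_\gamma^{-1}C^\T,\quad h_0:=B^\T V_0,\quad\tau:=2\gamma .
\]
In both cases $\widetilde A$ is symmetric and $\|\widetilde A\|\le1$. For $k\ge1$ and $N:=2^k$, the decoupled formulae of~\cite{dsda} give the SDA iterate as
\[
H_k=\tau\widehat V_k(I+Y_k^\T Y_k)^{-1}\widehat V_k^\T,\qquad
Y_k=\begin{bmatrix}0&Y_{k-1}\\Y_{k-1}&\tau\widehat U_{k-1}^\T\widehat V_{k-1}\end{bmatrix}.
\]
Here the recursion starts from $Y_0:=h_0$, the Krylov matrix is $\widehat V_k=[V_0,\widetilde AV_0,\dots,\widetilde A^{N-1}V_0]$, and $\widehat U_k$ is built likewise from $U_0$.

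Let $h_t:=0$ for $t<0$ and $h_t:=\tau U_0^\T\widetilde A^{t-1}V_0$ for $t>0$. Induction on $k$ shows that $Y_k=[h_{i+j-N+1}]_{i,j=0}^{N-1}$. Up to the order of the rows, this is the Toeplitz structure exploited by Guo and Liang~\cite{gl}. Writing $S$ for the block down-shift with $N$ blocks of the appropriate size, we obtain
\begin{equation}\label{eq:shift}
Y_kS^\T=SY_k,\qquad\widehat V_k-\widetilde A\widehat V_kS^\T=[V_0,0,\dots,0].
\end{equation}

\begin{theorem}[Numerical rank of the iterates for DAREs and CAREs]\label{thm:are}
Let $A$ be symmetric, with $\|A\|\le1$ for the DARE and $A\le0$ for the CARE, and let $B$ be arbitrary. For all $k,r\ge1$ and $\delta>0$,
\begin{equation}\label{eq:are}
\sigma_{rl+1}(H_k)\le e^{2\delta}\,Z_r\bigl(\tanh^2(\delta/2^{k+1})\bigr)\,\|H_k\| .
\end{equation}
For fixed $0<\eps\le1/2$, the maximum of $\nr_\eps(H_k/\|H_k\|)$ over either class of equations is $l\,[c(\eps)k+O(\ln k)]$ as $k\to\infty$.
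\end{theorem}
\begin{proof}
Put $\Gamma:=(I+Y_k^\T Y_k)^{1/2}$, $V:=\widehat V_k\Gamma^{-1}$ and $T:=\Gamma S^\T\Gamma^{-1}$. Then $H_k=\tau VV^\T$ and $T$ is nilpotent. By \eqref{eq:shift}, $V-\widetilde AVT$ has rank at most $l$.

Let $w:=e^{\delta/N}$ and $\lambda:=\bigl(\frac{w-1}{w+1}\bigr)^2=\tanh^2(\delta/2^{k+1})$, and define
\[
f(z):=\phi_{r,\lambda}\Bigl(\sqrt\lambda\,\frac{1-z}{1+z}\Bigr).
\]
This function has degree $r$ and satisfies $f(z)f(1/z)=1$. Moreover, $|f|\le1$ on the closed unit disc, and $f^2\le Z_r(\lambda)$ on $[-1/w,1/w]$. The numerator of $1-f(x)f(y)$ is divisible by $1-xy$. As in Lemma~\ref{lm:rank}, $V-f(\widetilde A/w)Vf(wT)$ therefore has rank at most $rl$. Consequently
\[
\sigma_{rl+1}(V)\le\sqrt{Z_r(\lambda)}\,\|f(wT)\|\,\|V\| .
\]

The matrix $wS$ is similar to $S$ through a diagonal matrix with condition number $w^{N-1}$. Von Neumann's inequality thus gives $\|f(wS)\|=\|f(wS^\T)\|\le e^\delta$. By \eqref{eq:shift}, every vector $x$ satisfies
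\[
\|\Gamma f(wS^\T)x\|^2=\|f(wS^\T)x\|^2+\|f(wS)Y_kx\|^2\le e^{2\delta}\|\Gamma x\|^2 .
\]
Hence $\|f(wT)\|\le e^\delta$, whatever $B$ is, and \eqref{eq:are} follows.

Now take $\delta=1/k$ and $r=\lceil\pi^{-2}\mu(\lambda)\mu(\eps e^{-2/k})\rceil$. Then the right-hand side of \eqref{eq:are} is at most $\eps\|H_k\|$. By \eqref{eq:mu}, $\mu(\lambda)=k\ln4+O(\ln k)$ and $\mu(\eps e^{-2/k})\le\mu(\eps)+4/k$. This proves the upper bound on the rank.

For the lower bound, take $j$ and the real matrices $W$ and $F>0$ from the lower bound in Theorem~\ref{thm:iter}, with $p=l$ and $\kappa=\infty$. By \eqref{eq:lyap}, $WF+FW$ is positive semi-definite of rank $l$, and so is the congruent matrix $F-\psi_1(W)F\psi_1(W)$. For the CARE, choose $A=-W$, $C^\T C=WF+FW$ and $\gamma=1$. For the DARE, choose $A=\psi_1(W)$ and $C^\T C=F-AFA$.

With $B=0$, both choices give $H_k=F-Q_k$ by telescoping. Hence $0\le H_k\le F<I$, and all $jl$ eigenvalues of $H_k$ exceed $\eps$. By continuity, $\nr_\eps(H_k/\|H_k\|)=jl$ also for every sufficiently small $B\ne0$. Since $j\ge c(\eps)k-O(\ln k)$, the proof is complete.
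\end{proof}

\begin{remark}
Symmetry cannot be dropped. For the DARE with $A^\T$ the down-shift of order $2^k$, $C=e_1^\T$ and $B=0$, we get $H_k=I_{2^k}$. No column can then be removed.
\end{remark}

\section{Numerical examples}\label{sec:ex}

\begin{example}
For $\kappa=9$, formula \eqref{eq:zeta} gives
\[
\zeta_1=\tfrac12,\qquad\zeta_2=(2-\sqrt3)(4-\sqrt{15})\approx0.0340 .
\]
The extremal problem $\mathcal E(1,2,9)$ has
\[
A\approx\begin{bmatrix}1.4907&0.8557\\0.8557&1.2940\end{bmatrix},\qquad
L_B\approx\begin{bmatrix}0.8633\\0.2966\end{bmatrix},\qquad
F=\diag(2-\sqrt3,\ \zeta_2).
\]
The eigenvalues of $\Omega$ are $3$, $1/3$ and $(\sqrt5\pm1)/2$. For comparison, applying the bound of~\cite{bt} to \eqref{eq:lyap} on $[1/3,3]$, together with $\|F\|\le\zeta_1$, gives only $\sigma_2(F)\le0.125$.
\end{example}

\begin{example}
The steel profile CARE in~\cite{dsda} has a negative definite $A$, with $n=1357$ and $l=6$. The numerical ranks reported there for $k=5,\dots,9$ are $139$, $160$, $178$, $191$ and $191$, while the width of $\widehat V_k$ grows from $192$ to $3072$. If the default MATLAB tolerance was used, then $\eps\approx3\times10^{-13}$ and $l\,c(\eps)\approx25$. The reported increments $21$, $18$, $13$ and $0$ lie below this worst-case slope. Since $k$ is small, the comparison is only an illustration.
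\end{example}

\section{Conclusions}\label{sec:con}

For definite BSEPs, with the shift sign that selects the positive eigenvalues, we have found the exact worst case of every singular value of the doubling limit under a bound on the condition number. At a fixed tolerance, the worst-case numerical rank of the iterates grows linearly in $k$, with slope $c(\eps)$ per column of the coupling factor. The same slope governs DAREs and CAREs with a stable symmetric state matrix. Truncating the exact iterates by the SVD attains these ranks, and the extremal problems show that no approximation of the same accuracy can have lower rank. Indefinite BSEPs and M-matrix Riccati equations are not covered.

\end{document}
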